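\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round,authoryear]{natbib}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\bs}{\boldsymbol}
\newcommand{\one}{\mathbf{1}}
\newcommand{\std}{\stackrel{d}{\to}}
\DeclareMathOperator{\pa}{pa}
\DeclareMathOperator{\an}{an}
\DeclareMathOperator{\An}{An}
\DeclareMathOperator{\Cov}{Cov}

\title{Short Proofs for Extreme Bayesian Networks\\ via Scalings of Minima}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kl\"uppelberg and Krali showed that scalings of maxima determine a causal order and the coefficients of a regularly varying recursive max-linear model, and that the resulting estimator of the coefficients is asymptotically normal. We give short proofs of these results at full strength. We rewrite the linear combinations of maxima used by the method in terms of minima. The ordering criterion then becomes the equality case of a pointwise inequality, and each squared coefficient becomes the integral of a function that vanishes at all atoms of the spectral measure but one. Asymptotic normality follows by conditioning on the radial threshold, with no functional limit theorem.
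\end{abstract}

\noindent
{\em AMS 2020 Subject Classifications:} primary: 60G70; 62G32; secondary: 62H22

\noindent
{\em Keywords:} ancestral set, causal order, order statistics, recursive max-linear model, regular variation, spectral measure.

\section{Introduction}

A flood travels downstream, and a large loss in one industry is passed on to others. To manage such risks one needs to know where an extreme event starts and how much of it reaches each part of the system. Both questions have to be answered from the few observations that lie in the tail.

The recursive max-linear (ML) models of \citet{GK} describe this kind of propagation on a directed acyclic graph (DAG). \citet{GKO} recover their coefficients from the tail dependence matrix when a causal order is known, and \citet{GKL} estimate them from ratios of components. Undirected graphical models for extremes were introduced by \citet{EH}. Causal discovery by the causal tail coefficient is due to \citet{Gnecco}, with asymptotic theory in \citet{BK}.

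We are concerned with the method of \citet{KK}, cited below as KK with the numbering of the first arXiv version. It uses scalings, in the sense of \citet{CT}, of maxima of the node variables. Its main result has three parts. First, the squared ML coefficients are an explicit linear transform of squared scalings (KK, Theorem~1). Second, the response of a scaling to multiplying some components by a constant reveals a causal order (KK, Theorems~2 and~3). Third, the estimated scalings and squared coefficients are asymptotically normal (KK, Theorems~5 and~6, based on their Theorem~4).

In KK the first part is obtained by two inductions. For the second, the nodes are permuted into triangular form, and the scalings are expanded in the coefficients and compared by cases. The later variants in \citet{Krali} and \citet{KK25} involve fewer components at a time, but also rest on such expansions. For the third part KK refer to the proof of \citet[Theorem~1]{LR}, which establishes weak convergence of a process indexed by the threshold and then inserts the random threshold. \citet{KDK} also use a functional limit theorem.

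Our proofs of the first two parts consist in applying
\begin{equation}\label{lattice}
y\vee z+y\wedge z=y+z
\end{equation}
and evaluating the result at the columns of the coefficient matrix. No induction or relabelling is needed, and initial nodes and descendants are treated at once. For the third part we condition on the threshold. The observations above it are then i.i.d., and a second-order Taylor expansion completes the proof. We also obtain a closed form for the estimator, which shows that it is non-negative, and a two-term formula for its asymptotic covariance.

The criteria and estimators are those of KK. We share with the earlier proofs the formula for the spectral measure and Lemma~\ref{diag}, both of which go back to \citet{GKO} and are derived again below. The tail dependence coefficients in that paper are themselves squared scalings of pairwise minima. The conditioning device is classical; see \citet{KR}, \citet{Bh} for limit theorems for concomitants, and \citet{KCK} for a use in extremes. We use no result of KK or of \citet{LR}.

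Sections~\ref{s2} and~\ref{s3} fix the notation and the model. Section~\ref{s4} identifies the coefficients, Section~\ref{s5} finds a causal order, and Section~\ref{s6} proves asymptotic normality. Section~\ref{s7} concludes.

\section{Preliminaries}\label{s2}

\subsection{Graphs}

Consider a DAG on $V=\{1,\dots,d\}$. We write $\pa(i)$ and $\an(i)$ for the parents and the ancestors of $i$, and put $\An(i)=\an(i)\cup\{i\}$ and $\An(U)=\bigcup_{i\in U}\An(i)$. A set $U\subseteq V$ is {\em ancestral} if $\An(U)=U$, and a node is {\em initial} if it has no parents. The DAG is {\em well-ordered} if $j>i$ whenever $j\in\pa(i)$. In that case $d,d-1,\dots,1$ is a {\em causal order}: every node comes after its ancestors.

\subsection{Regular Variation and Scalings}

For a random vector $\bs X$ in $\R^d_+$ let $R=\|\bs X\|$ and $\bs\omega=\bs X/R$, where the norm is Euclidean. Let $\Theta$ be the unit sphere in $\R_+^d$ and $\bar F(r)=\P(R>r)$. We write $\bs X\in RV^d_+(2)$ if, as $r\to\infty$, the measures $r^2\P(\bs X/r\in\cdot)$ converge vaguely away from the origin to a measure with polar form $2t^{-3}dt\times H$. Here $H$ is a finite non-zero measure on $\Theta$, the {\em spectral measure}; see \citet[Theorem~6.1]{Resnick}. In particular,
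\begin{equation}\label{rv}
r^2\,\E[f(\bs\omega)\one\{R>r\}]\to\int_\Theta f\,dH,\qquad r\to\infty,
\end{equation}
for continuous $f$. We put $\tilde H=H/H(\Theta)$.

Let $g:\R^d_+\to\R_+$ be continuous and homogeneous of degree one. The {\em squared scaling} of $g(\bs X)$ is
\[
\sigma_g^2:=\lim_{r\to\infty}r^2\,\P(g(\bs X)>r)=\int_\Theta g^2\,dH,
\]
where the equality comes from integrating $2t^{-3}$ over $t>1/g(\bs\omega)$. All functions $g$ below are built from the maxima $M_U(\bs x)=\max_{i\in U}x_i$ for $U\subseteq V$, with $M_\emptyset=0$.

\section{Recursive Max-linear Models}\label{s3}

Given positive weights $c_{ii}$ and $c_{il}$ for $l\in\pa(i)$, the recursive ML vector $\bs X$ is defined by
\[
X_i=\bigvee_{l\in\pa(i)}c_{il}X_l\vee c_{ii}Z_i,\qquad i\in V.
\]
Repeated substitution gives $X_i=\bigvee_j a_{ij}Z_j$. Here $a_{jj}=c_{jj}$, while for $i\ne j$ the coefficient $a_{ij}$ is the largest of the weights $c_{jj}c_{l_1j}\cdots c_{il_q}$ of the paths $j\to l_1\to\dots\to l_q\to i$, and is zero if there is no such path \citep[Theorem~2.2]{GK}. Thus
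\begin{equation}\label{support}
a_{ij}>0\iff j\in\An(i).
\end{equation}
We denote the columns of the {\em ML coefficient matrix} $A=(a_{ij})$ by $\bs a_1,\dots,\bs a_d$. Unless stated otherwise, we work under the assumptions of KK.

\medskip\noindent{\bf Assumptions:}
\begin{enumerate}
\item[(A1)] The innovations $Z_j\ge0$ are independent and atom-free, and $r^2\P(Z_j>r)\to1$ as $r\to\infty$.
\item[(A2)] The norm is Euclidean.
\item[(A3)] Every row of $A$ has norm one.
\end{enumerate}
Standardizing a model to (A3) gives a model on the same DAG: dividing each row $i$ by its norm $s_i$ amounts to using the weights $c_{ii}/s_i$ and $c_{il}s_l/s_i$.

By (A1), the spectral measure of $\bs Z$ gives mass one to each unit vector $\bs e_j$ \citep[Section~6.5]{Resnick}. The map from $\bs Z$ to $\bs X$ is continuous and homogeneous, vanishes only at the origin, and sends $\bs e_j$ to $\bs a_j$. Hence $\bs X\in RV_+^d(2)$ with $H=\sum_j\|\bs a_j\|^2\delta_{\bs a_j/\|\bs a_j\|}$; see also \citet[Proposition~A.2]{GKO}. It follows that $H(\Theta)=d$ and
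\begin{equation}\label{columns}
\sigma_g^2=\sum_{j=1}^d g(\bs a_j)^2 .
\end{equation}
Besides \eqref{support}, we need one property of $A$ \citep[cf.][Lemma~A.1]{GKO}.

\begin{lemma}\label{diag}
For $i\neq j$ we have $a_{ij}<a_{jj}$.
\end{lemma}

\begin{proof}
Let $l\to i$ be an edge. Extending paths by this edge shows that row $i$ of $A$ is entrywise at least $c_{il}$ times row $l$, and strictly larger in column $i$, where $a_{ii}>0=a_{li}$. Both rows have norm one, so $c_{il}<1$. Hence every path from $j$ to another node has weight less than $c_{jj}=a_{jj}$.
\end{proof}

\section{Identification of the ML Coefficients From Minima}\label{s4}

We index vectors by the pairs $1\le i\le j\le d$ in lexicographic order, and put
\[
m_{ij}(\bs x)=M_{\{i,j+1,\dots,d\}}(\bs x)^2,\qquad \bs m=(m_{ij}),\qquad A^2=(a_{ij}^2).
\]
The vector of squared scalings used by KK is $S_M=\int\bs m\,dH$. By \eqref{columns} it equals $\sum_l\bs m(\bs a_l)$. Their matrix $T$ acts on a vector $\bs s=(s_{ij})$ by
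\[
(T\bs s)_{jj}=s_{jj}-s_{j+1,j+1},\qquad
(T\bs s)_{ij}=s_{ij}+s_{jj}-s_{i,j-1}-s_{j+1,j+1}\quad(i<j),
\]
where $s_{d+1,d+1}:=0$. The idea is to apply $T$ before integrating.

\begin{theorem}[KK, Theorem 1]\label{ident}
Let the DAG be well-ordered. The components of $T\bs m$ are
\begin{equation}\label{fij}
f_{ij}(\bs x)=\Big(x_i^2\wedge x_j^2-\max_{l>j}x_l^2\Big)_+,
\qquad\text{and}\qquad f_{ij}(\bs a_l)=a_{ij}^2\,\one\{l=j\}.
\end{equation}
Consequently, $A^2=TS_M$.
\end{theorem}

\begin{proof}
Put $u=\max_{l>j}x_l^2$, with $u=0$ if $j=d$. For $i<j$, identity \eqref{lattice} gives
\[
(T\bs m)_{ij}=(x_i^2\vee u)+(x_j^2\vee u)-(x_i^2\vee x_j^2\vee u)-u
=\big((x_i^2\wedge x_j^2)\vee u\big)-u=f_{ij}(\bs x).
\]
For $i=j$ the last two expressions are $(T\bs m)_{jj}$ by definition.

Now take $\bs x=\bs a_l$. This vector vanishes after position $l$, and by Lemma~\ref{diag} its largest entry is in position $l$. So $x_j=0$ if $l<j$, and $u\ge x_j^2$ if $l>j$. In both cases $f_{ij}(\bs x)=0$. If $l=j$, then $u=0$ and $x_i\wedge x_j=a_{ij}$. Summing over $l$ yields $TS_M=A^2$.
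\end{proof}

\section{Finding a Causal Order}\label{s5}

In this section the labelling of the nodes is arbitrary. Multiplying the components in $U$ by $a>1$ turns the overall maximum $M_V$ into $aM_U\vee M_V$. Both ordering criteria of KK are cases of the following statement.

\begin{theorem}\label{order}
For every $U\subseteq V$ and every $a>1$,
\begin{equation}\label{crit}
\sigma^2_{aM_U\vee M_V}-\sigma^2_{M_V}\le(a^2-1)\,\sigma^2_{M_U},
\end{equation}
with equality if and only if $U$ is ancestral.
\end{theorem}

\begin{proof}
By \eqref{lattice}, $\sigma^2_{aM_U\vee M_V}+\sigma^2_{aM_U\wedge M_V}=a^2\sigma^2_{M_U}+\sigma^2_{M_V}$. So \eqref{crit} is the same as
\[
\sigma^2_{M_U}\le\sigma^2_{aM_U\wedge M_V}.
\]
But $M_U\le aM_U\wedge M_V$ holds pointwise, with equality exactly where $M_U=0$ or $M_U=M_V$. At the column $\bs a_j$ the first alternative means $j\notin\An(U)$, by \eqref{support}, and the second means $j\in U$, by Lemma~\ref{diag}. By \eqref{columns}, equality holds in \eqref{crit} if and only if one of them is true for every $j$, that is, if and only if $\An(U)\subseteq U$.
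\end{proof}

\begin{corollary}[KK, Theorems 2 and 3]\label{next}
Fix any $a>1$.\\
(a) A node $i$ is initial if and only if $\sigma^2_{aM_{\{i\}}\vee M_V}-\sigma^2_{M_V}=a^2-1$.\\
(b) Let $\bs h$ consist of the first nodes of a causal order, and let $i\notin\bs h$. Then $i$ has no ancestor outside $\bs h$, and so can be taken as the next node, if and only if
\[
\sigma^2_{aM_{\bs h\cup\{i\}}\vee M_V}-\sigma^2_{M_V}=(a^2-1)\,\sigma^2_{M_{\bs h\cup\{i\}}}.
\]
In both parts, equality for one $a>1$ therefore implies equality for all $a>1$.
\end{corollary}

\begin{proof}
The set $\bs h$ is ancestral, so $U=\bs h\cup\{i\}$ is ancestral if and only if $\an(i)\subseteq\bs h$. Part (a) is the case $\bs h=\emptyset$, where $\sigma^2_{M_{\{i\}}}=1$ by (A3).
\end{proof}

\begin{remark}
The proof of Theorem~\ref{order} also applies with $M_V$ replaced by $M_{U'}$ for any $U'\supseteq U$. It gives equality if $U$ is ancestral, and strict inequality if $U'\setminus U$ contains an ancestor of a node in $U$. Letting $U'$ run through the sets $U\cup\{l\}$, we recover the criterion of \citet[Theorem~4]{KK25}.
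\end{remark}

\begin{example}
For the DAG $2\to1$ the columns are $\bs a_1=(\sqrt{1-c^2},0)^\top$ and $\bs a_2=(c,1)^\top$ with $0<c<1$. The set $\{2\}$ gives equality in \eqref{crit}. For $U=\{1\}$ the column $\bs a_2$ produces the gap $(a^2c^2\wedge1)-c^2>0$. The functions in \eqref{fij} are $(x_1^2-x_2^2)_+$, $x_1^2\wedge x_2^2$ and $x_2^2$. They take the values $(1-c^2,0,0)$ at $\bs a_1$ and $(0,c^2,1)$ at $\bs a_2$.
\end{example}

\section{Statistical Theory}\label{s6}

Let $\bs X_1,\dots,\bs X_n$ be i.i.d.\ copies of $\bs X$, with polar coordinates $(R_\ell,\bs\omega_\ell)$ and ordered radii $R^{(1)}\ge\dots\ge R^{(n)}$. Let $k=k_n\to\infty$ with $k=o(n)$. The mean $\E_{\tilde H}[f]$ is estimated by
\[
\hat\E[f]=\frac1k\sum_{\ell=1}^n f(\bs\omega_\ell)\,\one\{R_\ell\ge R^{(k)}\}.
\]
We say that a real function $f$ satisfies the {\em bias condition} if, for every $\varepsilon>0$,
\begin{equation}\label{bias}
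\sup_{r\ge\varepsilon\sqrt{n/k}}\ \frac n{\sqrt k}\,
\Big|\E[f(\bs\omega)\one\{R\ge r\}]-\E_{\tilde H}[f]\,\bar F(r)\Big|\to0,\qquad n\to\infty.
\end{equation}
This is the condition in KK, Theorem~4. It is written there with $r=b_{\lfloor n/k\rfloor}t^{-1/2}$, locally uniformly in $t\in[0,\infty)$, where $b_n$ is asymptotic to a positive multiple of $\sqrt n$.

\subsection{Asymptotic Normality by Conditioning on the Threshold}

\begin{theorem}\label{clt}
Let $\bs X$ be any vector in $RV^d_+(2)$ with atom-free radius. Let $\bs f:\Theta\to\R^p$ be continuous, with components satisfying \eqref{bias}. Then
\[
\sqrt k\,\big(\hat\E[\bs f]-\E_{\tilde H}[\bs f]\big)\std N\big(0,\Cov_{\tilde H}(\bs f)\big),\qquad n\to\infty,
\]
and the covariance matrices converge as well.
\end{theorem}

\begin{proof}
Fix $\bs s\in\R^p$, and put $\phi=\bs s^\top(\bs f-\E_{\tilde H}[\bs f])$ and $v=\E_{\tilde H}[\phi^2]$. The function $\phi$ is bounded. Almost surely there are no ties, so the set $I$ of indices whose radius exceeds $\rho=R^{(k+1)}$ has $k$ elements. We have to show that $Y=k^{-1/2}\sum_{\ell\in I}\phi(\bs\omega_\ell)$ satisfies $\E e^{\mathrm iY}\to e^{-v/2}$, $\E Y\to0$ and $\E Y^2\to v$.

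(i) {\em The threshold.} Let $r_n=\sqrt{H(\Theta)n/k}$. By \eqref{rv}, the numbers of radii above $r_n/2$ and above $2r_n$ are binomial with means asymptotic to $4k$ and $k/4$. By Chernoff's bound, $\rho\in J_n=[r_n/2,2r_n]$ except with probability $O(e^{-\gamma k})$ for some $\gamma>0$. Put $\mu_q(r)=\E[\phi(\bs\omega)^q\mid R>r]$. For $r\in J_n$ we have $\bar F(r)\ge\bar F(2r_n)\sim k/(4n)$, so \eqref{bias} and \eqref{rv} give
\begin{equation}\label{moments}
\sqrt k\,\mu_1(r)\to0\quad\text{and}\quad\mu_2(r)\to v\qquad\text{uniformly for }r\in J_n.
\end{equation}

(ii) {\em The exceedances.} Fix a set $I_0$ of $k$ indices, condition on the observations outside $I_0$, and let $r$ be the largest of their radii. Then $\{I=I_0\}$ is the product event $\bigcap_{\ell\in I_0}\{R_\ell>r\}$, and $\rho=r$ on it. Hence, given $I$ and $\rho=r$, the vectors $\bs X_\ell$ for $\ell\in I$ are i.i.d.\ with the law of $\bs X$ given $R>r$.

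(iii) {\em The limit.} By (ii), Taylor's formula and \eqref{moments}, uniformly for $r\in J_n$,
\[
\E[e^{\mathrm iY}\mid\rho=r]=\Big(1+\frac{\mathrm i\mu_1(r)}{\sqrt k}-\frac{\mu_2(r)}{2k}+O(k^{-3/2})\Big)^k\to e^{-v/2}.
\]
Likewise $\E[Y\mid\rho=r]=\sqrt k\mu_1(r)\to0$ and $\E[Y^2\mid\rho=r]=\mu_2(r)+(k-1)\mu_1(r)^2\to v$. Now integrate over $r$. Since $Y^2=O(k)$, the event $\{\rho\notin J_n\}$ contributes $O(ke^{-\gamma k})$.
\end{proof}

\subsection{Asymptotic Normality of the Scalings and Coefficients}

We return to the recursive ML vector. The estimators of KK are $\hat S_M=d\,\hat\E[\bs m]$ and $\hat A^2=T\hat S_M$.

\begin{theorem}[KK, Theorems 5 and 6]\label{normal}
Assume (A1)--(A3), and let every $m_{ij}$ satisfy \eqref{bias}.\\
(a) We have $\sqrt k(\hat S_M-S_M)\std N(0,W_M)$ and $k\Cov(\hat S_M)\to W_M$, where
\begin{equation}\label{W}
W_M=d^2\Cov_{\tilde H}(\bs m)=d\sum_{l=1}^d\frac{\bs m(\bs a_l)\,\bs m(\bs a_l)^\top}{\|\bs a_l\|^2}-S_MS_M^\top
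\end{equation}
is singular.\\
(b) If the DAG is well-ordered, then $\sqrt k(\hat A^2-A^2)\std N(0,TW_MT^\top)$, and
\begin{equation}\label{TWT}
(TW_MT^\top)_{ij,\,i'j'}=a_{ij}^2\,a_{i'j'}^2\Big(\frac{d\,\one\{j=j'\}}{\|\bs a_j\|^2}-1\Big).
\end{equation}
\end{theorem}

\begin{proof}
The variable $R^2$ always equals one of the finitely many sums $\sum_ia_{i\pi(i)}^2Z_{\pi(i)}^2$ with $\pi(i)\in\An(i)$. Each is a non-trivial linear combination of the independent atom-free variables $Z_j^2$, so $R$ is atom-free. Theorem~\ref{clt} with $\bs f=d\,\bs m$ gives the limits in (a). Under $\tilde H$, the vector $\bs m$ equals $\bs m(\bs a_l)/\|\bs a_l\|^2$ with probability $\|\bs a_l\|^2/d$. This gives \eqref{W} and shows that $W_M$ has rank at most $d-1$. For (b), multiply by $T$ and use Theorem~\ref{ident}.
\end{proof}

\begin{remark}
KK also assume that the variances in $W_M$ are positive, which we do not need. In their Corollary~3 the product subtracted in the off-diagonal entries carries a square; as their proof and \eqref{W} show, this is a misprint.
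\end{remark}

\begin{remark}
By \eqref{fij}, the estimator has the closed form
\[
\hat a_{ij}^2=\frac dk\sum_{\ell=1}^n\Big(\omega_{\ell i}^2\wedge\omega_{\ell j}^2-\max_{l>j}\omega_{\ell l}^2\Big)_+\one\{R_\ell\ge R^{(k)}\}\ \ge\ 0.
\]
The negative estimates in the data examples of KK arise because the scalings are estimated there from different subvectors. By \eqref{TWT}, the limit in (b) has the form $(a_{ij}^2G_j)$ for a Gaussian vector $(G_1,\dots,G_d)$. Thus the non-zero entries of a column share one limiting relative error.
\end{remark}

\begin{remark}
Theorem~4 of KK concerns a scalar $f\ge0$ with positive variance under $\tilde H$, and does not assume that $R$ is atom-free. Atoms cannot occur in the ML model, but the convergence in law extends to them as follows.

Let $D(r)$ be the expression between the bars in \eqref{bias}, and $\phi=f-\E_{\tilde H}[f]$. Then $D(r+)=\E[\phi(\bs\omega)\one\{R>r\}]$ and $D(r)-D(r-)=\E_{\tilde H}[f]\,\P(R=r)$, where $\E_{\tilde H}[f]>0$. So step (i) remains valid, also for $\rho=R^{(k)}$, and $p_n:=\sup_{r\ge r_n/2}\P(R=r)=o(\sqrt k/n)$. For $q=\lceil\eta\sqrt k\rceil$ with $\eta>0$, the probability that more than $q$ radii share a value of at least $r_n/2$ is at most
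\[
n\,\P(R\ge r_n/2)\binom nq p_n^q\le O(k)\,(enp_n/q)^q\to0.
\]
Take $\rho=R^{(k)}$ and $I=\{\ell:R_\ell>\rho\}$. Then $o_\P(\sqrt k)$ radii equal $\rho$, so $|I|=k-o_\P(\sqrt k)$ and $\sqrt k(\hat\E[f]-\E_{\tilde H}[f])=Y+o_\P(1)$. Step (ii) holds for sets $I_0$ of any size, since given the other observations $\{I=I_0\}$ is either empty or the same product event. In step (iii) the exponent $k$ becomes $|I|$, which leaves the limit of the characteristic function unchanged.
\end{remark}

\section{Conclusions}\label{s7}

The scaling method depends on two properties of the columns of $A$: their supports record the ancestral relation, and their largest entries lie on the diagonal. Once the maxima are rewritten as minima, the causal order and the coefficients can be read off from these properties. The limit theory needs only the conditional independence of the exceedances given the threshold. Like the theorems of KK, our results concern observations with standardized margins. They do not cover the effect of the empirical marginal transformation used in applications.

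\end{document}
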